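# How Many Keywords Can a Word Embedding Support? Concurvity of Maximum Cosine Similarities When Words Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

A claim description can be turned into covariates for an additive model by recording, for each keyword, its largest cosine similarity with a word of the description. Manski et al. (2021) build 1,998 such covariates from an embedding of dimension 300. We ask how many keywords can be used before their effects become confounded.

Suppose that a description consists of $S$ independent words whose common density on the unit sphere of $\mathbb R^d$ varies by a bounded factor. As $d,S\to\infty$, at any relative rate, there is an explicit threshold $p^*$ that is sharp on the logarithmic scale. Below it, random keywords give a design whose smallest non-linear eigenvalue stays away from zero, once a vanishing fraction of them is discarded. Above it, whatever the keywords, almost every keyword has an effect that the others can imitate. If $\log S=d^{o(1)}$, then $p^*=d^{(1/2+o(1))\log S}$.

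For uniform words, fixed $S$, and $p$ random keywords with $d+1<p\le d^{2-\epsilon}$, the eigenvalue converges to $1-I_S/S$, where $I_S$ is the Fisher information of the maximum of $S$ standard normal variables. These results concern continuous word distributions. For finite vocabularies, we prove a separate bound for binned effects.

**Keywords:** Concurvity; Cosine similarity; Generalised additive models; High dimensional; Spherical harmonics; Text analysis; Word embedding

## 1. Introduction

An actuary who predicts a loss from its description usually wants to know which words drive the prediction. Lee et al. (2019) give each keyword a covariate, namely its largest cosine similarity with the words of the description, and fit a generalised additive model (GAM). Manski et al. (2021) remove the need to choose keywords by hand. They start from 1,998 words, select 149, and interpret the fitted curves one at a time.

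Such an interpretation requires that the curve of one keyword cannot be reproduced by the curves of the others. The failure of this requirement is called concurvity (Buja et al., 1989). There is reason to expect it here, because the word vectors have only 300 coordinates. Had the similarities been averaged over the description, the covariates would satisfy at least 1,698 exact linear relations. In this paper, we ask whether taking the maximum removes this obstruction, and for how many keywords.

The theory of additive models measures concurvity by a smallest non-linear eigenvalue $\kappa$. Stone (1985) bounds it when the joint density of the covariates is bounded above and below, with a constant that decays exponentially in their number. Yang & Maiti (2020) assume a bound of this exponential form, and it reappears in Theorem 1 of Manski et al. (2021). Guo & Zhang (2022) show that, for a Gaussian copula, $\kappa$ equals the smallest eigenvalue of the underlying correlation matrix. For Gaussian word vectors, their result applies to the inner products of the keywords with a single word. The eigenvalue is then zero as soon as there are more keywords than dimensions.

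Designs with more features than dimensions have been studied in machine learning. Ghorbani et al. (2021) analyse random features on the sphere, and Mroueh et al. (2015) expand the kernel of maxima of random projections. In both cases the non-linearity is prescribed, whereas $\kappa$ is a worst case over a separate unknown function for each keyword. Capacity questions have also been studied for sparse linear representations (Garg et al., 2026) and for retrieval (Bangachev et al., 2026), with different criteria. We know of no earlier analysis of $\kappa$ for maximum cosine similarities.

In summary, for independent words with a density bounded above and below, we determine the logarithm of the largest usable number of keywords, to first order, as the dimension and the description length grow. It has the same form as the exponent of Kabatiansky & Levenshtein (1978) for spherical codes. For uniform words and descriptions of fixed length, we find the limit of $\kappa$ itself for polynomially many random keywords. The main ingredient is that every function of a maximum is far from all polynomials of low degree.

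Section 2 describes the design. Section 3.1 defines the measures of concurvity, and section 3.2 outlines the argument. Section 4 states the results, section 5 discusses them, and section 6 concludes. All proofs are in the Appendix.

## 2. Design and Pre-processing

Word vectors are scaled to unit length, so that cosine similarities are inner products. Let $d\ge5$ be the embedding dimension and put $m=d-1$. For keywords $w_1,\dots,w_p$ and a description $(b_1,\dots,b_S)$, the covariates of Manski et al. (2021) are

$$X_j=\max_{1\le s\le S} w_j\cdot b_s,\qquad j=1,\dots,p. \tag{1}$$

Throughout, the words $b_s$ are independent with a common law $\mu$, and $\mu_j$ is the law of $w_j\cdot b_1$. We write $\sigma$ for the uniform law on the sphere, and also for the law of one of its coordinates. Put $\bar\sigma(t)=\sigma((t,1])$.

**Assumption 1.** The law $\mu$ has a density with respect to $\sigma$ lying between positive numbers $B_-$ and $B_+$, and $B=B_+/B_-$ does not depend on $d$ or $S$.

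The case $B=1$ is that of *uniform words*. By *random keywords* we mean independent draws from $\sigma$. Variances are always taken over the description, with the keywords held fixed.

## 3. Methodology

### 3.1 Measures of concurvity

The linear predictor of the GAM is $\sum_j f_j(X_j)$. With infima over square-integrable functions, define

$$\kappa=\inf\frac{\operatorname{Var}\sum_j f_j(X_j)}{\sum_j\operatorname{Var}f_j(X_j)},\qquad \tau_j=\inf\Big\{\operatorname{Var}\sum_i f_i(X_i):\operatorname{Var}f_j(X_j)=1\Big\}. \tag{2}$$

We call $\tau_j$ the *tolerance* of keyword $j$. The number $1-\tau_j$ is the largest share of the variance of an effect of that keyword that the other keywords can explain. We have $0\le\kappa\le\tau_j\le1$, and independent covariates give $\kappa=1$.

### 3.2 The three-stage argument

Let $Q_l$ be the Gegenbauer polynomial of degree $l$ for the sphere, with $Q_l(1)=1$. Let $D_l$ be the dimension of the space of spherical harmonics of degree $l$. Define

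$$G_l=\big(Q_l(w_i\cdot w_j)\big)_{i,j\le p},\qquad \Delta_k=\sup_{l>k}\|G_l-I\|,\qquad N_k=\sum_{l\le k}D_l,\qquad \zeta_k=\sum_{l>k}D_l^{-1}.$$

Thus $N_k$ is the dimension of the space of polynomials of degree at most $k$ on the sphere.

#### 3.2.1 Stage 1 – one word

For a one-word description, polynomial effects of degree at most $k$ are exactly confounded once $p>N_k$. If $\Delta_k$ is small, however, the parts of higher degree are nearly orthogonal across keywords.

#### 3.2.2 Stage 2 – many words

The one-word inequality passes to $S$ words with no loss in the constant. The only part of an effect that it leaves uncontrolled has degree at most $k$ in each word.

#### 3.2.3 Stage 3 – the maximum

For a centred function of the maximum, this part is negligible until $k$ is large enough for a polynomial to concentrate on a spherical cap of probability $1/S$. The critical degree is $K(\log S)$, where

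$$K(x)=\tfrac m2\,(e^{x/m}-1).$$

Counting the polynomials of that degree leads to

$$H(k)=(m+k)\log(m+k)-m\log m-k\log k,\qquad p^*=\exp H\big(K(\log S)\big). \tag{3}$$

## 4. Analysis of the Design

### 4.1 Long descriptions

**Theorem 1.** *Suppose Assumption 1 holds. Fix $0<\epsilon<1$, and let $d,S\to\infty$ at any relative rate.*

*(a) If $p\le(p^*)^{1-\epsilon}$ and the keywords are random, then $\min_jE\tau_j\ge1/B-o(1)$. Moreover, with probability tending to one, $o(p)$ keywords can be discarded so that the remaining design has $\kappa\ge1/B-o(1)$.*

*(b) If $p\ge(p^*)^{1+\epsilon}$, then $p^{-1}\sum_j\tau_j\to0$, uniformly over all choices of keywords. In particular, $\kappa\to0$.*

For uniform words, the average tolerance of random keywords therefore falls from 1 to 0 at $p^*$. No other choice of keywords postpones the fall.

Table 1 evaluates (3) in four regimes. The exponent in its third row is that of Kabatiansky & Levenshtein (1978), whose bound also counts polynomials that can concentrate on a cap.

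**Table 1.** The threshold as $d,S\to\infty$.

| Description length | $\log p^*$, to first order |
|---|---|
| $\log S=d^{o(1)}$ | $\frac12\log S\,\log d$ |
| $\log S=o(d)$ | $\frac12\log S\,\log(d/\log S)$ |
| $S^{-1/d}\to\sin\psi\in(0,1)$ | $d\,\{(1+u)\log(1+u)-u\log u\}$, with $u=\frac{1-\sin\psi}{2\sin\psi}$ |
| $(\log S)/d\to\infty$ | $\log S$ |

Lee et al. (2019) suppress similarities below a cut-off $t_0<1$. This amounts to requiring each $f_j$ in (2) to be constant on $[-1,t_0]$. A high cut-off has the same effect on the threshold as a longer description.

**Corollary 1.** *With a cut-off $t_0$, Theorem 1 holds with $S$ replaced by $S_*=\max\{S,1/\bar\sigma(t_0)\}$, both in (3) and in the limit $d,S_*\to\infty$. The length $S$ may stay bounded.*

### 4.2 Descriptions of fixed length

Let $T_1,\dots,T_S$ be independent with law $\sigma$ on $[-1,1]$. Let $\theta_k$ be the largest squared correlation between a function of $\max_sT_s$ and a polynomial in $T_1,\dots,T_S$ of total degree at most $k$. Let $\theta_k^\infty$ be the same quantity for standard normal variables.

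**Theorem 2.** *Suppose the words are uniform, $k\ge1$, and $\omega=1-k(2k-1)/d\ge0$.*

*(a) For any keywords, $\kappa\ge\omega(1-\Delta_k)(1-\theta_k)$. If $p>N_k$, then also $\kappa\le(1+\Delta_k)(1-\theta_k)$.*

*(b) For random keywords, $E\tau_j\ge\omega\{1-(p-1)\zeta_k\}(1-\theta_k)$.*

*(c) Fix $S$, $k$ and $\epsilon>0$. Let $d\to\infty$ with $N_k<p\le d^{k+1-\epsilon}$ and random keywords. Then $\kappa\to1-\theta_k^\infty$ in probability, and the limit is positive if and only if $S\ge2$. For $k=1$, where $N_1=d+1$, the limit is $1-I_S/S$, with*

$$I_S=S\int\Big\{t-(S-1)\frac{\varphi(t)}{\Phi(t)}\Big\}^2\Phi(t)^{S-1}\varphi(t)\,dt. \tag{4}$$

Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. The quantity $I_S$ is the Fisher information for location of the maximum of $S$ standard normal variables.

The descriptions in Manski et al. (2021) have about 17 words on average. Evaluating (4) numerically gives $1-I_{17}/17\approx0.77$. At their values $d=300$ and $p=1{,}998$, part (b) and the bound (A.3) below give $E\tau_j\ge0.95(1-\theta_1)$ for uniform words and random keywords.

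### 4.3 Finite vocabularies

A real vocabulary is finite, so Assumption 1 fails. Exact concurvity can then occur, but coarser effects can still be separated.

For each keyword, divide $[-1,1]$ into finitely many intervals, or *bins*, of positive $\mu_j$-probability. Suppose there are at least two bins and that the highest has probability at least $\delta>0$. Let $\kappa_{\rm bin}$ be defined by (2) with each $f_j$ constant on bins. Let $\rho_{ij}$ be the maximal correlation between the bins of $w_i\cdot b_1$ and $w_j\cdot b_1$. Let $Z$ be binomial with parameters $S$ and $\delta$.

**Proposition 1.**

*(a) Suppose $\mu$ has finite support with at least three words and a unique closest pair, and all these words are keywords. Then $\kappa=0$.*

*(b) For any word law $\mu$, any keywords and any integer $1\le r\le S$,*

$$\kappa_{\rm bin}\ge\Big(1-\max_j\sum_{i\ne j}\rho_{ij}^{\,r}\Big)\,P(Z\ge r\mid Z\ge1).$$

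*(c) Suppose the keywords are random and $\mu$ is uniform on the keywords themselves. Use fixed quantile bins of $\sigma$, the highest having $\sigma$-probability $\delta$. Fix $3\le r\le S$ and $\epsilon>0$. If $d\to\infty$ and $d\le p\le d^{r/2-\epsilon}$, then $\kappa_{\rm bin}\ge P(Z\ge r\mid Z\ge1)-o_P(1)$.*

The bound in (b) can be computed from the embedding and the word frequencies alone.

## 5. Discussion

The eigenvalue $\kappa$ converts accuracy of prediction into accuracy of the individual curves. For any fitted functions $\hat f_j$, definition (2) gives

$$\sum_j\operatorname{Var}(\hat f_j-f_j)(X_j)\le\kappa^{-1}\operatorname{Var}\sum_j(\hat f_j-f_j)(X_j).$$

In Yang & Maiti (2020) and Manski et al. (2021), the corresponding factor is $\gamma_2^{-2s_n}$, where $\gamma_2<1/2$ and $s_n$ is the number of active keywords. For the retained keywords of Theorem 1(a), and in Theorem 2(c) with $S\ge2$, the factor $\kappa^{-1}$ stays bounded even when every keyword is active.

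The proof of Theorem 1(b) shows which effects become confounded. They are supported on unusually high similarities. Such a similarity is almost always produced by a single word, so the effect behaves like a sum over words and the limited dimension of the embedding matters again.

The results have limits. They concern the population design, with independent words and a common description length. They do not verify the sample eigenvalue condition of Manski et al. (2021), and Theorems 1 and 2 do not apply directly to their finite vocabulary. Theorem 1(b) allows the imitating model to use all other keywords, so it does not exclude recovery under a sparsity assumption.

## 6. Concluding Remarks

Averaged similarities are collinear as soon as there are more than $d$ keywords. For independent words under Assumption 1, taking the maximum raises this limit to $(p^*)^{1+o(1)}$ as $d,S\to\infty$. For uniform words, two words per description already give a positive limiting eigenvalue with polynomially many random keywords. Sharp thresholds for finite vocabularies, and for words that depend on a common topic, remain open.

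## A. Appendix: Theory of the Maximum Cosine Design

### A.1 Known results

We use the following standard facts (see Dai & Xu, 2013). The functions $q_l=\sqrt{D_l}\,Q_l$ form an orthonormal basis of $L^2(\sigma)$ on $[-1,1]$, and we write $\hat v(l)$ for the coefficients of $v$. For uniform $b$,

$$E\,q_l(w\cdot b)\,q_{l'}(w'\cdot b)=1_{\{l=l'\}}Q_l(w\cdot w'). \tag{A.1}$$

Also, $Q_l(w\cdot w')=y_l(w)\cdot y_l(w')$ for unit vectors $y_l(w)\in\mathbb R^{D_l}$ with $E\,y_l(b)y_l(b)^T=I/D_l$. Hence $G_l$ is a correlation matrix.

The operator $\mathcal Lv=-(1-t^2)v''+mtv'$ satisfies $\mathcal LQ_l=\lambda_lQ_l$, with $\lambda_l=l(l+m-1)$. On $[-1,1]$ we have $|Q_l|\le1$ and $|Q_l'|\le\lambda_l/m$.

Laplace's formula states that $Q_l(t)=E(t+\mathrm i\sqrt{1-t^2}\,U)^l$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^m$. The quantity in brackets has modulus at most one, so

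$$|Q_l(t)|\le(t^2+1/m)^{1/2},\qquad l\ge1. \tag{A.2}$$

Finally, $N_k=\binom{m+k}{k}+\binom{m+k-1}{k-1}$ and $D_l\ge\binom{l+m-1}{l}$. The sum of the reciprocals of the last coefficients telescopes, giving

$$N_k\le2\binom{m+k}{k},\qquad\zeta_k\le\frac{m-1}{m-2}\binom{m+k-1}{k+1}^{-1}. \tag{A.3}$$

**Lemma A.1 (Lieb, 1983; Beckner, 1993).** *Let $0<\delta<1$, and let $h=\sum_lh_l$ be a finite sum of spherical harmonics, with $h_l$ of degree $l$. With norms taken under $\sigma$,*

$$\|h\|_{2/(1-\delta)}^2\le\sum_l\gamma_l\|h_l\|_2^2,\qquad\gamma_l=\prod_{i=0}^{l-1}\frac{2i+m(1+\delta)}{2i+m(1-\delta)}.$$

**Lemma A.2 (Ghorbani et al., 2021, Proposition 3).** *Fix $l\ge1$ and $\epsilon>0$. For random keywords with $p\le d^{l-\epsilon}$, we have $E\|G_l-I\|\to0$ as $d\to\infty$.*

### A.2 The three stages

Let $\mathcal P_k$ be the polynomials of degree at most $k$ in one variable. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(\mu_j)$. The next lemma is a variant of the tensorisation of maximal correlation (Witsenhausen, 1975) and of the Schur product argument of Guo & Zhang (2022).

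**Lemma A.3.** *Suppose Assumption 1 holds and $G_l\succeq\operatorname{diag}(c_1,\dots,c_p)$ for all $l>k$, where $0\le c_j\le1$. Then, for all $V_j\in L^2(\mu_j^{\otimes S})$,*

$$E\Big\{\sum_jV_j(w_j\cdot b_1,\dots,w_j\cdot b_S)\Big\}^2\ge\frac1B\sum_jc_j\|(I-\Pi_j^{\otimes S})V_j\|^2.$$

*Proof.* Let $J_j:L^2(\mu_j)\to L^2(\mu)$ be the isometry $(J_jv)(b)=v(w_j\cdot b)$. The density of $\mu_j$ with respect to $\sigma$ lies in $[B_-,B_+]$. By (A.1),

$$\Big\|\sum_jJ_jv_j\Big\|^2\ge B_-\sum_l\sum_{i,j}\hat v_i(l)\hat v_j(l)(G_l)_{ij}\ge B_-\sum_jc_j\operatorname{dist}^2_\sigma(v_j,\mathcal P_k)\ge\sum_j\frac{c_j}B\|(I-\Pi_j)v_j\|^2.$$

The difference between the two ends is a bounded non-negative quadratic form on $\bigoplus_jL^2(\mu_j)$. Taking a square root, we write it as $\|\sum_jC_jv_j\|^2$. Then

$$C_i^*C_j=J_i^*J_j\quad(i\ne j),\qquad C_j^*C_j=\Pi_j+(1-c_j/B)(I-\Pi_j).$$

The cross terms still agree after taking tensor powers. Hence

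$$\Big\|\sum_jJ_j^{\otimes S}V_j\Big\|^2-\Big\|\sum_jC_j^{\otimes S}V_j\Big\|^2=\sum_j\big\langle V_j,\{I-(C_j^*C_j)^{\otimes S}\}V_j\big\rangle.$$

The operator $(C_j^*C_j)^{\otimes S}$ is the identity on the range of $\Pi_j^{\otimes S}$. On the orthogonal complement its norm is at most $1-c_j/B$. The result follows. ∎

For the next lemma, let $F$ be the distribution function of $\mu_j$ and put $\Pi=\Pi_j$. Let $M=\max_sT_s$, where the $T_s$ are independent with law $\mu_j$.

**Lemma A.4.** *Suppose Assumption 1 holds and $-1<a<1$. Suppose also that*

- *$\|\Pi h\|^2\le\eta\|h\|^2$ whenever $h$ vanishes on $[-1,a]$, and*
- *$\|\Pi1_{[-1,t]}\|^2\le\beta F(t)$ for all $t\le a$.*

*Then every centred $V=f(M)$ satisfies*

$$\|\Pi^{\otimes S}V\|^2\le\{\eta/F(a)+S\beta^{S-1}\}\|V\|^2.$$

*If $f$ is constant on $[-1,a]$, the second hypothesis and the second term can be dropped.*

*Proof.* Put $V_2=(V-E[V\mid M\le a])1_{\{M\le a\}}$ and $V_1=V-V_2$. These are centred, orthogonal functions of $M$.

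First consider $V_1$. Let $W$ be the space of centred functions that are constant on $[-1,a]$. Each $v\in W$ equals $h-Eh$ for some $h$ vanishing on $[-1,a]$. The Cauchy–Schwarz inequality gives $\|v\|^2\ge F(a)\|h\|^2$, so

$$\|\Pi v\|^2\le\|\Pi h\|^2\le\{\eta/F(a)\}\|v\|^2.$$

The function $V_1$ depends only on the variables $\max(T_s,a)$. Its Hoeffding components therefore lie in the spaces $W^{\otimes I}$, for non-empty $I\subseteq\{1,\dots,S\}$. The projection $\Pi$ fixes constants and preserves means, so the images of these components remain orthogonal. Each component has at least one factor in $W$, and thus

$$\|\Pi^{\otimes S}V_1\|^2\le\{\eta/F(a)\}\|V_1\|^2.$$

Next write $V_2=f_2(M)$ and $P=\Pi^{\otimes S}V_2$. The function $P$ is symmetric. Splitting according to which variable is largest gives

$$\|P\|^2=\langle P,V_2\rangle=S\int_{-1}^af_2(t)\,\big\langle P(t,\cdot),1_{[-1,t]}^{\otimes(S-1)}\big\rangle\,dF(t).$$

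Since $P(t,\cdot)$ lies in the range of $\Pi^{\otimes(S-1)}$, the inner product is at most $\|P(t,\cdot)\|\{\beta F(t)\}^{(S-1)/2}$ in absolute value. Also, $\|V_2\|^2=S\int f_2^2F^{S-1}dF$. The Cauchy–Schwarz inequality now gives

$$\|P\|^2\le(S\beta^{S-1})^{1/2}\|V_2\|\,\|P\|.$$

Adding the bounds on $\|\Pi^{\otimes S}V_1\|$ and $\|P\|$, and applying Cauchy–Schwarz once more, proves the claim. If $f$ is constant on $[-1,a]$, then $V_2=0$. ∎

We now bound $\eta$ and $\beta$. Deducing an uncertainty principle from a sharp norm inequality parallels Polyanskiy & Samorodnitsky (2019). The rotation argument for $\beta$ is adapted from Kindler & O'Donnell (2012).

**Lemma A.5.** *Let $k\ge1$, $R=\lambda_k/m$ and $0<\delta\le1/2$. Under Assumption 1, the hypotheses of Lemma A.4 hold with*

$$\eta=Be^2\,\bar\sigma(a)^\delta\,(1+2k/m)^{m\delta/(1-\delta)},\qquad\beta=1-\frac{\bar\sigma(a)}{48B^2R}.$$

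*Proof.* By duality, the best $\eta$ is the supremum of $\int_a^1q^2d\mu_j\big/\int q^2d\mu_j$ over $q\in\mathcal P_k$. This is at most $B$ times the same supremum for $\sigma$. By Hölder's inequality and Lemma A.1, the latter is at most $\bar\sigma(a)^\delta\gamma_k$. The bound on $\eta$ follows from

$$\log\gamma_k\le\frac\delta{1-\delta}\sum_{i=0}^{k-1}\frac{2m}{m+2i}\le\frac\delta{1-\delta}\{2+m\log(1+2k/m)\}.$$

For $\beta$, let $h=1_{[-1,t]}$ and $v=\operatorname{Var}_\sigma h$. Let $(b,b')$ be a uniform orthonormal pair, and put $b_\psi=b\cos\psi+b'\sin\psi$. By the Funk–Hecke formula,

$$\nu(\psi):=\tfrac12P\{h(w\cdot b)\ne h(w\cdot b_\psi)\}=\sum_{l\ge1}\hat h(l)^2\{1-Q_l(\cos\psi)\}.$$

As $m\ge4$, (A.2) gives $\nu(\pi/2)\ge v/2$. The derivative bound on $Q_l$ for $l\le k$ gives

$$\nu(\psi)\le R\psi^2v/2+2\operatorname{dist}_\sigma^2(h,\mathcal P_k).$$

Divide the quarter turn into $n=\lceil5R\rceil\le6R$ equal steps. The union bound gives $\nu(\pi/2)\le n\,\nu(\pi/(2n))$. Since $R\pi^2/(8n^2)\le1/(4n)$, we obtain

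$$\operatorname{dist}_\sigma^2(h,\mathcal P_k)\ge\frac v{8n}\ge\frac v{48R}.$$

Changing measure,

$$F(t)-\|\Pi h\|^2=\operatorname{dist}^2_{\mu_j}(h,\mathcal P_k)\ge\frac{F(t)\{1-F(t)\}}{48BR}.$$

For $t\le a$ we have $1-F(t)\ge\bar\sigma(a)/B$, which completes the proof. ∎

### A.3 Two lemmas on keywords

Theorem 1 needs a bound on $\Delta_k$ for growing $k$. The proof of part (ii) below uses the trace exponential method of Ahlswede & Winter (2002).

**Lemma A.6.** *Let the keywords be random.*

*(i) For each $j$ there is a random $c_j\in[0,1]$, with $Ec_j\ge1-(p-1)\zeta_k$, such that $G_l\succeq c_je_je_j^T$ for all $l>k$. Here $e_j$ is the $j$th coordinate vector.*

*(ii) Suppose $\xi=p\zeta_k\le1$. With probability at least $1-\xi^{1/4}-p\exp(6-\xi^{-1/4})$, at most $p\xi^{1/4}$ keywords can be discarded so that the rest satisfy $\Delta_k\le2\xi^{1/8}$.*

*Proof.* (i) Let $z_l$ be the squared length of the projection of $y_l(w_j)$ onto the span of the other $y_l(w_i)$. Then $G_l\succeq(1-z_l)e_je_j^T$ and $Ez_l\le(p-1)/D_l$. Take $c_j=(1-\sum_{l>k}z_l)_+$.

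(ii) Examine the keywords in order. Let $u_{jl}\in\mathbb R^p$ have $i$th entry $Q_l(w_i\cdot w_j)$ if $i<j$ and $i$ was retained, and zero otherwise. Put $\Gamma_j=\sum_{l>k}u_{jl}u_{jl}^T$, and retain $j$ if $\operatorname{tr}\Gamma_j\le\sqrt\xi$.

By (A.1), $E\operatorname{tr}\Gamma_j\le\xi$, so each keyword is discarded with probability at most $\sqrt\xi$. By Markov's inequality, more than $p\xi^{1/4}$ are discarded with probability at most $\xi^{1/4}$.

Let $A_j$ be the sum of $\Gamma_i$ over retained $i\le j$. Let $G_l^{(j)}$ be the submatrix of $G_l$ on these indices. Its strictly upper triangular part $U$, padded with zeros, satisfies $UU^T\preceq A_j$. Hence

$$\|G_l^{(j)}-I\|\le2\|A_j\|^{1/2}\qquad(l>k). \tag{A.4}$$

By (A.1), the conditional mean of $\Gamma_j$ given the earlier keywords is $\sum_{l>k}G_l^{(j-1)}/D_l$, padded with zeros. While $\|A_{j-1}\|\le1$, this is at most $3\zeta_kI$.

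Put $Y_j=\operatorname{tr}\exp(A_j/\sqrt\xi)$, so that $Y_0=p$. We use the Golden–Thompson inequality and the bound $e^y\le1+2y$ on $[0,1]$. They show that, while $\|A_{j-1}\|\le1$,

$$E[Y_j\mid w_1,\dots,w_{j-1}]\le(1+6\zeta_k/\sqrt\xi)\,Y_{j-1}.$$

Stop at the first $j$ with $\|A_j\|>\xi^{1/4}$, or at $j=p$ if there is none. The stopped value of $Y$ has mean at most $pe^6$. Thus

$$P(\|A_p\|>\xi^{1/4})\le p\exp(6-\xi^{-1/4}),$$

and (A.4) completes the proof. ∎

**Lemma A.7.** *For each $j$, let $U_j$ be a centred function of $X_j$ with unit variance. Suppose that each $U_j$ is within squared distance $\gamma$ of one fixed subspace of dimension $N$. Then $\sum_j\tau_j\le p\gamma+2N$.*

*Proof.* Write $U_j=P_j+r_j$, with $P_j$ in the subspace and $\|r_j\|^2\le\gamma$. Let $\Omega$ be the orthogonal projection of $\mathbb R^p$ onto $\{c:\sum_jc_jP_j=0\}$. Its trace is at least $p-N$. By (2),

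$$\Omega_{jj}^2\tau_j\le\Big\|\sum_i\Omega_{ij}U_i\Big\|^2=\Big\|\sum_i\Omega_{ij}r_i\Big\|^2.$$

Because $\Omega$ is a projection, the right sides sum to at most $\sum_i\|r_i\|^2\le p\gamma$. Now sum the inequalities $\tau_j\le\Omega_{jj}^2\tau_j+2(1-\Omega_{jj})$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Put $\Psi=H\circ K$, with $\Psi(0)=0$. Differentiation gives $\Psi'(y)=\operatorname{artanh}(v)/v$ with $v=e^{-y/m}$. This is at least one and decreases in $y$. So $\Psi$ is concave and $\Psi(y)\ge y$. With $x=\log S$, it follows that $p^*\to\infty$ and

$$\Psi((1-\epsilon/2)x)\ge(1-\epsilon/2)\log p^*,\qquad\Psi((1+\epsilon/2)x)\le(1+\epsilon/2)\log p^*. \tag{A.5}$$

Stirling's formula gives $\log\binom{m+k}k\sim H(k)$ as $\min(m,k)\to\infty$. As a function of $(m,k)$, $H$ is increasing and homogeneous of degree one. Bounded changes in $m$ and $k$ therefore alter it by a factor $1+o(1)$. By (A.3),

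$$\log N_k\le(1+o(1))H(k),\qquad\log(1/\zeta_k)\ge(1-o(1))H(k). \tag{A.6}$$

*Proof of Theorem 1(a).* Take $k=\lfloor K((1-\epsilon/2)x)\rfloor$, which tends to infinity because $K(y)\ge y/2$. Then

$$R\le\frac{K(x)\{K(x)+m\}}m=\frac m4(e^{2x/m}-1)\le\frac x2e^{2x/m}=e^{o(x)}.$$

Put $L=Rx^2=e^{o(x)}$, and choose $a$ with $\bar\sigma(a)=Le^{-x}$. Then $F(a)\to1$. Lemma A.5 with $\delta=\epsilon/4$ gives

$$\eta\le Be^2L^\delta e^{-\delta^2x}\to0,\qquad S\beta^{S-1}\le\exp\Big\{x-\frac{(1-1/S)x^2}{48B^2}\Big\}\to0. \tag{A.7}$$

Apply Lemmas A.3 and A.4 to the centred effects. Whenever $G_l\succeq\operatorname{diag}(c_j)$ for all $l>k$, with $0\le c_j\le1$, they give

$$\operatorname{Var}\sum_jf_j(X_j)\ge\frac{1-o(1)}B\sum_jc_j\operatorname{Var}f_j(X_j). \tag{A.8}$$

The $o(1)$ does not depend on the functions or the keywords.

By (A.5) and (A.6), eventually $\xi=p\zeta_k\le(p^*)^{-\epsilon/3}$. Lemma A.6(i) and (A.8) give the bound on $E\tau_j$. Since $p\le p^*$, the probability in Lemma A.6(ii) tends to one. Applying (A.8) to the retained keywords, with $c_j=1-2\xi^{1/8}$, gives the bound on $\kappa$. ∎

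*Proof of Theorem 1(b).* Take $k=\lceil K((1+\epsilon/2)x)\rceil$. By (A.5) and (A.6), $N_k/p\to0$. We construct an effect to which Lemma A.7 applies.

Put $x'=(1+\epsilon/4)x$, define $u>0$ by $\cosh u=e^{x'/m}$, and let

$$g(t)=(\cosh u-t\sinh u)^{-m/2}.$$

This is the square root of the Jacobian of a conformal map of the sphere. Note that $m\tanh^2u=m(1-e^{-2x'/m})$ tends to infinity and is at most $2x'$.

In the coordinate $t=\tanh y$, the law $\sigma$ has density proportional to $\cosh^{-m}y$, and $g^2\sigma$ is its translate by $u$. Thus $\|g\|_\sigma=1$. Under $g^2\sigma$, the variable $T=\tanh(y-u)$ has law $\sigma$, with $ET^2=1/d$. Moreover,

$$(\cosh u-t\sinh u)^{-1}=\cosh u+T\sinh u. \tag{A.9}$$

We first show that $g$ is concentrated on a small cap. Under $g^2\sigma$, (A.9) gives

$$\log g^2=x'+m\log(1+T\tanh u)=x'+O_P(\sqrt{x'}).$$

Let $A=\{t:g(t)^2>e^{(1+\epsilon/8)x}\}$, an interval ending at 1, and put $f=g1_A$. The last display shows that $\|f-g\|_\sigma\to0$. Markov's inequality gives $\sigma(A)\le e^{-(1+\epsilon/8)x}$, so $S\sigma(A)\to0$.

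We next show that $g$ is close to a polynomial. Differentiating and using (A.9),

$$\frac{\mathcal Lg}g=\Lambda\Big\{1-\frac2m+\Big(1+\frac2m\Big)T^2+2T\coth u\Big\},\qquad\Lambda=\frac{m^2}4\sinh^2u=K(x')\{K(x')+m\}.$$

Since $m\tanh^2u\to\infty$, it follows that $\|\mathcal Lg-\Lambda g\|_\sigma=o(\Lambda)$. The function $K$ is convex with $K(0)=0$, so $\lambda_{k+1}\ge\Lambda(1+\epsilon/2)/(1+\epsilon/4)$. The projection $q$ of $g$ onto $\mathcal P_k$ in $L^2(\sigma)$ therefore satisfies

$$\|g-q\|_\sigma\le\frac{\|\mathcal Lg-\Lambda g\|_\sigma}{\lambda_{k+1}-\Lambda}\to0.$$

Thus $\|f-q\|_\sigma\to0$. Since $\int f\,d\sigma\le\sigma(A)^{1/2}\to0$, we also have $\operatorname{Var}_\sigma q\to1$.

Finally, we replace the maximum by a sum. Put $\Sigma_j=\sum_sf(w_j\cdot b_s)$. Then $0\le f(X_j)\le\Sigma_j$, with equality on the right when exactly one similarity lies in $A$. With norms under $\mu_j$,

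$$E\Sigma_j^2\le S\|f\|^2\{1+S\mu_j(A)\},\qquad Ef(X_j)^2\ge S\|f\|^2\{1-S\mu_j(A)\}.$$

Hence

$$E\{\Sigma_j-f(X_j)\}^2\le E\Sigma_j^2-Ef(X_j)^2\le2B^2S^2\sigma(A)=o(S).$$

After centring, $S^{-1/2}f(X_j)$ is therefore within $o(1)$ in $L^2$ of

$$P_j=S^{-1/2}\sum_s\{q(w_j\cdot b_s)-Eq(w_j\cdot b_s)\},$$

uniformly in the keyword. We have $\|P_j\|^2\ge(1-o(1))/B$. Each $P_j$ is the image of a polynomial of degree at most $k$ on the sphere under one fixed linear map. So the $P_j$ span a space of dimension at most $N_k$. Lemma A.7, applied to the standardised $f(X_j)$, gives

$$p^{-1}\sum_j\tau_j\le o(1)+2N_k/p\to0.\qquad∎$$

*Proof of Corollary 1.* Put $x=\log S_*$. In part (b), $A\subseteq(t_0,1]$ and $S\sigma(A)\to0$, so the same effect is admissible and the proof is unchanged.

For part (a), we may pass to subsequences on which either $S_*=S$ or $S_*=1/\bar\sigma(t_0)$. In the first case, Theorem 1(a) applies, since restricting the functions can only increase $\kappa$ and $\tau_j$. In the second case, take $a=t_0$ and $L=1$. The last statement of Lemma A.4 and the first bound in (A.7) give (A.8), and the rest of the proof is the same. ∎

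### A.5 Proof of Theorem 2

Expand $f_j(\max_sT_s)$ in the basis $\prod_sq_{\alpha_s}(T_s)$, and write $|\alpha|=\sum_s\alpha_s$. Let $\hat f(\alpha)\in\mathbb R^p$ collect the coefficients of the $p$ effects. By (A.1),

$$\operatorname{Var}\sum_jf_j(X_j)=\sum_{\alpha\ne0}\hat f(\alpha)^TG_\alpha\hat f(\alpha),\qquad G_\alpha=G_{\alpha_1}\circ\dots\circ G_{\alpha_S}, \tag{A.10}$$

where $\circ$ is the entrywise product. The product $\prod_sQ_{\alpha_s}$ is a positive definite function on the sphere. By Schoenberg (1942), it is a convex combination of $Q_0,\dots,Q_{|\alpha|}$.

*Lower bounds.* Suppose $G_l\succeq C=\operatorname{diag}(c_j)\succeq0$ for all $l>k$. We claim that $G_\alpha\succeq\omega C$ whenever $|\alpha|>k$.

By the Schur product theorem, entrywise multiplication by a correlation matrix preserves a diagonal lower bound. It is therefore enough to prove the claim for a product of some of the factors. If some $\alpha_s>k$, that factor suffices.

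Otherwise, choose factors with total degree $l\in(k,2k]$. The leading coefficient of $Q_n$ is

$$\prod_{i=0}^{n-1}\frac{m-1+2i}{m-1+i}\ge1.$$

The weight of $Q_l$ in the product of the chosen polynomials is thus at least the reciprocal of the leading coefficient of $Q_l$. This is at least $\prod_{i<l}(1-i/d)\ge\omega$, which proves the claim.

By the definition of $\theta_k$, the terms with $|\alpha|>k$ carry at least a fraction $1-\theta_k$ of the variance of each effect. Hence

$$\operatorname{Var}\sum_jf_j(X_j)\ge\omega(1-\theta_k)\sum_jc_j\operatorname{Var}f_j(X_j).$$

Taking $c_j=(1-\Delta_k)_+$ gives the lower bound in (a). Lemma A.6(i) gives (b).

*Upper bound.* If $p>N_k$, there is a unit vector $c$ with $\sum_jc_jy_l(w_j)=0$ for all $l\le k$. Then $c^TG_\alpha c=0$ for $|\alpha|\le k$, and $c^TG_\alpha c\le1+\Delta_k$ for every $\alpha$. Put $f_j=c_jf$ in (A.10) and optimise over $f$. This gives $\kappa\le(1+\Delta_k)(1-\theta_k)$.

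*The limit.* Lemma A.2 covers the degrees $k<l\le2k+1$. For the remaining degrees, (A.1) bounds the Frobenius norms:

$$E\sum_{l>2k+1}\|G_l-I\|_F^2\le p^2\zeta_{2k+1}=O(d^{-2\epsilon}).$$

Thus $\Delta_k\to0$ in probability. By (a), it remains to study $\theta_k$.

Rescale the $T_s$ by $\sqrt d$, and let $F$ be their distribution function and $M$ their maximum. Symmetrising a polynomial preserves its covariance with any function of $M$ and does not increase its variance. So $\theta_k$ is the maximum of

$$\operatorname{Var}E[P\mid M]\big/\operatorname{Var}P$$

over the finite-dimensional space of symmetric polynomials of degree at most $k$, modulo constants. With $T'=(T_2,\dots,T_S)$,

$$E\big(E[P\mid M]\big)^2=S\int\frac{\big(E[P(t,T')1_{\{\max T'\le t\}}]\big)^2}{F(t)^{S-1}}\,dF(t).$$

The fraction is at most $EP(t,T')^2$. The density of $F$ converges pointwise to $\varphi$ and is bounded by a constant multiple of $e^{-t^2/8}$. By dominated convergence, both quadratic forms converge to their normal counterparts. The limiting denominator is positive definite, so $\theta_k\to\theta_k^\infty$.

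If $S=1$, then $\theta_k^\infty=1$. Suppose $S\ge2$ and $\theta_k^\infty=1$. Then a non-constant polynomial equals a function of the maximum almost everywhere. On the open set where the first variable is largest, it depends on that variable alone. Being a polynomial, it does so everywhere. The same holds for the second variable, so it is constant, a contradiction.

For $k=1$, the only symmetric polynomial to consider is the sum of the variables, which has variance $S$. For normal variables, its conditional mean given $M=t$ is $t-(S-1)\varphi(t)/\Phi(t)$. This is minus the logarithmic derivative of the density $S\Phi^{S-1}\varphi$ of $M$. Hence $\theta_1^\infty=I_S/S$. ∎

### A.6 Proof of Proposition 1

(a) Let $w_i,w_j$ be the closest pair, and put $c=w_i\cdot w_j$. Both $\{X_i\ge c\}$ and $\{X_j\ge c\}$ are the event that the description contains $w_i$ or $w_j$. Its probability lies strictly between 0 and 1. The two indicators thus have positive variance and zero difference, so $\kappa=0$.

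(b) We use the Hoeffding decomposition, as in Dembo et al. (2001). Let $W_j$ be the centred functions of the bin of $w_j\cdot b$. The component of $f_j(X_j)$ indexed by $I\subseteq\{1,\dots,S\}$ lies in $W_j^{\otimes I}$. The components of keywords $i$ and $j$ with the same index therefore have correlation at most $\rho_{ij}^{|I|}$ in absolute value.

Discard the components with $|I|<r$, and apply Gershgorin's bound to the rest. It remains to show that the orders $|I|\ge r$ carry at least a fraction $P(Z\ge r\mid Z\ge1)$ of the variance of each effect.

Fix $j$, and let $F$ be the distribution function of $\mu_j$. Let $t_1>\dots>t_n$ be the bin boundaries. We write the bins as closed on the right; only their order and probabilities matter. Put $o_i=\{1-F(t_i)\}/F(t_i)$ and $o_0=0$. Up to a constant,

$$f_j(X_j)=\sum_{i=1}^na_i\prod_s\{1+u_i(w_j\cdot b_s)\},\qquad u_i=\frac{1_{[-1,t_i]}}{F(t_i)}-1,$$

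for some coefficients $a_i$. The $u_i$ are centred, and $Eu_iu_{i'}=\min(o_i,o_{i'})$. The variance of order $q\ge1$ is therefore

$$\binom Sq\sum_{i,i'}a_ia_{i'}\min(o_i,o_{i'})^q=\sum_i\Big(\sum_{i'\ge i}a_{i'}\Big)^2\int_{o_{i-1}}^{o_i}S\binom{S-1}{q-1}o^{q-1}\,do.$$

At a point $o$, the orders $q\ge r$ contribute the fraction

$$P\{\operatorname{Bin}(S-1,\,o/(1+o))\ge r-1\}$$

of the total integrand $S(1+o)^{S-1}$. This fraction is non-decreasing in $o$. Since $o_1\ge\delta/(1-\delta)$, its weighted average over each $[o_{i-1},o_i]$ is at least its weighted average over $[0,\delta/(1-\delta)]$. The latter equals $P(Z\ge r\mid Z\ge1)$.

(c) By concentration on the sphere, $\max_{i\ne j}|w_i\cdot w_j|=O_P(\sqrt{\log d/d})$. For a uniform word $b$, (A.1) shows that the maximal correlation of $w_i\cdot b$ and $w_j\cdot b$ is $\sup_{l\ge1}|Q_l(w_i\cdot w_j)|$. By (A.2), this is also $O_P(\sqrt{\log d/d})$, uniformly over pairs. Binning cannot increase it.

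Given $w_i$ and $w_j$, the other $p-2$ words of the vocabulary are independent and uniform. Hoeffding's inequality and a union bound show that all joint bin probabilities under $\mu$ are within $O_P(\sqrt{\log p/p})$ of those under $\sigma$.

The maximal correlation of a table $(P_{ab})$ is the spectral norm of the matrix with entries $(P_{ab}-P_{a\cdot}P_{\cdot b})/\sqrt{P_{a\cdot}P_{\cdot b}}$. This is a Lipschitz function of the table when its size is fixed and its margins are bounded below. Hence $\max_{i\ne j}\rho_{ij}=O_P(\sqrt{\log d/d})$, and $p\max_{i\ne j}\rho_{ij}^r\to0$ in probability. The highest bins have probability $\delta+o_P(1)$, uniformly in $j$, so (b) gives the result. ∎
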